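# Monte Carlo Estimation for Imprecise Probabilities: The Least Possible Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the bias of a lower envelope of sample means can be made by coupling and reweighting $n$ independent samples, when the sampling scheme may not depend on the integrand. For law-invariant, uniformly integrable sets of densities on $[0,1]$, we compute the limit $\Delta$ of the least worst-case bias over events, in terms of belief functions. A scheme that is consistent for all events exists exactly when $\Delta=0$. For continuous convex distortions, the least worst-case bias equals $\Delta$ for every $n$, so many samples do no better than one. After discretisation into $k$ equal cells, the obstruction persists for $n=o(k)$ and disappears as $n/k\to\infty$. On a fixed finite space, the least worst-case bias over $[0,1]$-valued integrands is either exponentially small or at least of order $n^{-2/3}$. We characterise the first case and show that the exponent $2/3$ is attained.

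**Keywords:** Monte Carlo simulation, lower expectation, bias, consistency, belief function, 2-monotonicity

## 1. Introduction

Lower expectations $\underline E(f)=\inf_{P\in\mathscr P}P(f)$ are often estimated by minimising sample means that share their random numbers. Inverse transform sampling and importance sampling both lead to estimators of the form

$$\hat{\underline E}_n(f)=\inf_{t\in T}\frac1n\sum_{i=1}^nW_t(U_i)\,f(X_t(U_i)),\tag{1}$$

where the independent seeds $U_i$ are turned into points $X_t$ and weights $W_t$.

Decadt, de Cooman and De Bock [5] prove that the bias of such estimators is non-positive and non-decreasing in $n$, extending a result of Mak, Morton and Wood [8]. They also give sufficient conditions for consistency, and a countable set of densities for which importance sampling from the uniform distribution is inconsistent. Troffaes [14] bounds the bias by a chaining functional under a sub-Gaussian assumption, and shows that this functional is large when the sample means are independent.

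These results assess a given sampling method. They leave open whether a better method would remove the bias or restore consistency. We prove lower bounds that hold for every choice of $(W_t,X_t)$ that does not depend on $f$, together with matching constructions. We know of no earlier bias bounds of this kind. The known limits on simultaneous couplings, as in [2], concern disagreement probabilities in a single draw.

For $n=1$ and unit weights, the mean of (1) is a random set bound, which is conservative [1]. Replacing a model by such a bound, that is, by a belief function below it, has been studied as a way to simplify computations [11]. Our main finding is that for continuous convex distortions this loss of precision is unavoidable: in the worst case over events, no estimator (1) improves on the best belief function, whatever the sample size. For the lower probability $\lambda(A)^{3/2}$, with $\lambda$ the Lebesgue measure, the least worst-case bias is exactly $27/256$ for every $n$. For $\lambda(A)^2$ it is zero.

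Section 2 fixes the setting. Section 3 states the results on bias and consistency, first for law-invariant models and then for arbitrary models on a finite space. Section 4 contains examples, including the counterexample from [5]. The theorems are proved in the Appendix.

## 2. Monte Carlo Estimation

### 2.1. Notation and Theoretical Setting

The possibility space $\mathscr X$ is $[0,1]$ or a finite set, and $\mathscr P$ is a non-empty set of probability measures on it. Integrands are bounded and Borel measurable. We write $P(f)$ for the expectation of $f$, and $\underline P(A)=\underline E(1_A)$.

**Definition 1.** A *scheme* for $\mathscr P$ consists of a random seed $U$ in a standard Borel space, an index set $T$, and measurable maps $W_t\geq0$ and $X_t\in\mathscr X$ of the seed. We require that $P_t(f):=\mathbb E[W_tf(X_t)]$ defines a probability measure for each $t$, and that $\inf_tP_t(f)=\underline E(f)$ for all $f$. The scheme is *unweighted* if every $W_t$ equals $1$.

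Inverse transform sampling has $W_t=1$ and takes for $X_t$ the quantile function of $P_t$. Importance sampling has $X_t=U$ and takes for $W_t$ a likelihood ratio. The $P_t$ need not exhaust $\mathscr P$; one may, for example, use extreme points only.

The size of the bias is

$$b_n(f)=\underline E(f)-\mathbb E\,\hat{\underline E}_n(f)\geq0.$$

If the estimator is not measurable, $\mathbb E$ may be read as either the inner or the outer expectation. Our results hold for both, because our lower bounds on $b_n$ use countably many indices and our upper bounds use measurable minorants of the estimator. We study

$$\beta_n(\mathscr P)=\inf_{\text{schemes}}\ \sup_A b_n(1_A),\qquad \beta_n^+(\mathscr P)=\inf_{\text{schemes}}\ \sup_{0\leq f\leq1}b_n(f).$$

Thus $\beta_n\leq\beta_n^+$, and the scheme may be tailored to $\mathscr P$ and $n$. It may not be tailored to $f$. Some such restriction is needed: the abstract form in [5] allows the summands for $f\geq0$ to be the constants $P_t(f)$.

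### 2.2. Symmetric Models

A set $\mathscr P$ on $[0,1]$ is *symmetric* (compare [16]) if it satisfies two conditions:

- *Law invariance:* $\underline E(f)$ depends only on the distribution of $f$ under $\lambda$.
- *Uniform integrability:* $\omega(\delta):=\sup\{P(A):P\in\mathscr P,\ \lambda(A)\leq\delta\}\to0$ as $\delta\downarrow0$.

Let $g_P(x)=\min\{P(A):\lambda(A)=x\}$ be the Lorenz curve of $P$, and let $g=\inf_{P\in\mathscr P}g_P$. These maps have modulus of continuity $\omega$, and $\underline P(A)=g(\lambda(A))$.

A *distortion model* is the set of all $P\geq g\circ\lambda$, for a continuous convex $g\colon[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It is symmetric, with $\underline E(f)=\int_0^1g(\lambda(f>s))\,ds$ for $0\leq f\leq1$.

Dividing $[0,1]$ into $k$ equal cells turns $\mathscr P$ into a model $\mathscr P^{[k]}$ on $k$ points. Every scheme for $\mathscr P$ induces one for $\mathscr P^{[k]}$, so

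$$\beta_n(\mathscr P^{[k]})\leq\beta_n(\mathscr P).\tag{2}$$

### 2.3. Random Sets

Let $\mathscr H$ consist of the power series $h(x)=\sum_{m\geq1}\alpha_mx^m$ on $[0,1]$ with $\alpha_m\geq0$ and $\sum\alpha_m\leq1$. Consider the random set $\Gamma$ that consists of $m$ independent uniform points with probability $\alpha_m$, and equals $[0,1]$ with the remaining probability. Its belief function is $\mathbb P(\Gamma\subseteq A)=h(\lambda(A))$ for $A\neq[0,1]$.

For a symmetric model, define

$$\Delta=\sup_{P\in\mathscr P}\ \min_{h\in\mathscr H,\ h\leq g_P}\ \max_{0\leq x\leq1}\big(g(x)-h(x)\big).\tag{3}$$

The minimum is attained because $\mathscr H$ is compact for pointwise convergence on $(0,1)$. In a distortion model, $g$ is itself the Lorenz curve of a member of $\mathscr P$. Then $\Delta=\min_{h\leq g}\|g-h\|_\infty$ is the error of the best outer approximation by these belief functions.

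## 3. Estimator Properties

### 3.1. Bias

**Theorem 2 (Sample size threshold).** Let $\mathscr P$ be symmetric and $\epsilon>0$. There is some $c>0$, depending only on $\mathscr P$ and $\epsilon$, such that

$$\beta_n(\mathscr P^{[k]})\geq\Delta-\epsilon\quad\text{whenever }1\leq n\leq ck.$$

Conversely, $\beta_n^+(\mathscr P^{[k]})\leq\omega(1/K)+K\sqrt{k/n}$ for every $K\geq1$. In particular, $\beta_n^+(\mathscr P^{[k]})\to0$ as $n/k\to\infty$.

The proof finds, in any scheme, a large family of indices in which every subfamily of a certain fixed size already has one-sample bias almost $\Delta$. The family can be exponentially large in $k$. Each new seed then eliminates all but a fixed fraction of it, and the surviving indices are biased on the whole sample.

**Theorem 3 (Least bias).** If $\mathscr P$ is symmetric, then

$$\Delta\leq\beta_n(\mathscr P)\leq\Delta+5n^{-1/4}\quad\text{for all }n\geq1.$$

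If $\mathscr P$ is a distortion model, then $\beta_n(\mathscr P)=\beta_n^+(\mathscr P)=\Delta$ for all $n\geq1$. In both cases, one unweighted scheme achieves the upper bound for all $n$.

So the monotonicity in [5, Theorem 2] cannot be strengthened to a strict decrease of the worst-case bias, even when that bias is positive and the scheme is optimal.

### 3.2. Consistency

The worst event in Theorem 3 may depend on $n$. For a fixed scheme, one event serves for all sample sizes.

**Theorem 4 (Consistency).** Let $\mathscr P$ be symmetric. For every scheme and every $\epsilon>0$, there is a compact set $A$ such that $b_n(1_A)\geq\Delta-\epsilon$ for all $n$, and

$$\limsup_{n\to\infty}\hat{\underline E}_n(1_A)\leq\underline P(A)-\Delta+\epsilon\quad\text{almost surely}.$$

A scheme that is strongly consistent for all events exists if and only if $\Delta=0$.

The mechanism resembles the one in Talagrand's description of classes that are not Glivenko–Cantelli [13]: the index can be chosen to produce a prescribed pattern on the sample.

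### 3.3. Bias on a Fixed Finite Space

We now drop symmetry and let $\mathscr X$ be finite. Recall that $\underline E$ is *2-monotone* if $\underline E(f\vee f')+\underline E(f\wedge f')\geq\underline E(f)+\underline E(f')$ for all $f,f'$. This is equivalent to additivity on comonotone pairs, and it implies that $\underline E$ is the Choquet integral with respect to $\underline P$ [4].

**Definition 5.** The lower probability $\underline P$ *splits* if it is the mean of a random monotone $\{0,1\}$-valued set function $\chi$ such that

$$\chi(A\cup B)+\chi(A\cap B)=\chi(A)+\chi(B)$$

for all $A,B$ on which $\underline P$ satisfies this equation.

Belief functions split, with $\chi(A)=1\{\Gamma\subseteq A\}$. So do strictly 2-monotone lower probabilities, which satisfy the equation for nested sets only: take $\chi(A)=1\{V<\underline P(A)\}$ with $V$ uniform on $(0,1)$.

**Theorem 6 (Rate gap).** Let $\mathscr X$ be finite. There are $c,C>0$, depending only on $\mathscr P$, such that for all sufficiently large $n$:

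1. if $\underline E$ is 2-monotone and $\underline P$ splits, then $\beta_n^+\leq Ce^{-cn}$;
2. if $\underline E$ is 2-monotone and $\underline P$ does not split, then $cn^{-1/2}\leq\beta_n\leq\beta_n^+\leq Cn^{-1/2}$;
3. if $\underline E$ is not 2-monotone, then $cn^{-2/3}\leq\beta_n^+\leq Cn^{-1/2}$.

## 4. Examples

### 4.1. Power Distortions

Let $g(x)=x^p$ with $p\geq1$. If $h\leq g$, then $\alpha_m=0$ for all $m<p$, so $h(x)\leq x^{\lceil p\rceil}$. Hence

$$\Delta=\max_{0\leq x\leq1}\big(x^p-x^{\lceil p\rceil}\big).$$

A scheme that is consistent for all events therefore exists exactly when $p$ is an integer, and there is then an unbiased one. For $p=3/2$ we get $\Delta=27/256$. As $p\downarrow1$, the model shrinks to the uniform distribution while $\Delta\to1/4$.

For $p>1$, every discretisation is strictly 2-monotone, so its least bias decays exponentially in $n$. By Theorem 2, that bias nevertheless stays above $\Delta-\epsilon$ until $n$ is of order $k$.

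### 4.2. Examples of No Consistency for Any Scheme

Suppose a symmetric model contains a density that vanishes on a set of positive measure. Its Lorenz curve vanishes near $0$, which forces $h=0$ in (3). Thus $\Delta=1$. For every scheme, some compact event then has lower probability at least $1-\epsilon$ and expected estimate at most $\epsilon$, at all sample sizes.

This applies to the counterexample in [5, Section 4.2]. After rescaling, its densities are uniform on half of the cells of an equal partition of $[0,1]$. They approximate in $L^1$ every density $2\cdot1_S$ with $\lambda(S)=1/2$, so their lower envelope is that of the distortion $\max\{2x-1,0\}$. No other scheme repairs that example.

The same conclusion holds for the balls $\{P:\mathrm{KL}(P\|\lambda)\leq r\}$ and $\{P:\chi^2(P\|\lambda)\leq r\}$, however small $r>0$ is.

### 4.3. Two Finite Examples

On three points, let $\mathscr P$ consist of the distributions with all masses at most $1/2$. This model is 2-monotone, with lower probability $0$ on singletons and $1/2$ on pairs. A splitting would require $\chi(A)+\chi(B)=1$ for any two of the three pairs, which is impossible. The least bias therefore has order $n^{-1/2}$.

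Next, let $\mathscr P$ be the Euclidean ball of distributions of radius $0<\varrho\leq1/k$ around the uniform distribution on $k\geq3$ points. It is not a polytope, so $\underline E$ is not 2-monotone. We show in Appendix A.6 that inverse transform sampling has worst-case bias $O(n^{-2/3})$. The lower bound in case 3 is therefore attained, and no use of weights improves its order.

## 5. Conclusion

For symmetric models, formula (3) gives the limit of the least worst-case bias over events, and it decides whether a scheme can be consistent for all events. On finite spaces, a worst-case bias of smaller order than $n^{-2/3}$ requires 2-monotonicity.

These limits concern the envelope form (1) with independent seeds. They do not apply to schemes adapted to $f$, to self-normalised weights, or to estimators that use a closed formula for $\underline E$. We have also not determined the limit of $\beta_n^+$ for general symmetric models; Theorem 3 bounds it from below by $\Delta$.

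## References

[1] D. A. Alvarez, J. E. Hurtado and J. Ramírez. Tighter bounds on the probability of failure than those provided by random set theory. *Computers & Structures* 189, 2017.

[2] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[3] Z. Artstein. Distributions of random sets and random selections. *Israel J. Math.* 46, 1983.

[4] G. de Cooman, M. C. M. Troffaes and E. Miranda. $n$-Monotone exact functionals. *J. Math. Anal. Appl.* 347, 2008.

[5] A. Decadt, G. de Cooman and J. De Bock. Monte Carlo estimation for imprecise probabilities: basic properties. *ISIPTA*, 2019. arXiv:1905.09301.

[6] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[7] M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8, 1980.

[8] W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24, 1999.

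[9] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] I. Montes, E. Miranda and P. Vicig. Outer approximating coherent lower probabilities with belief functions. *Int. J. Approx. Reason.* 110, 2019.

[12] L. S. Shapley. Cores of convex games. *Int. J. Game Theory* 1, 1971.

[13] M. Talagrand. The Glivenko–Cantelli problem. *Ann. Probab.* 15, 1987.

[14] M. C. M. Troffaes. Imprecise Monte Carlo simulation and iterative importance sampling for the estimation of lower previsions. *Int. J. Approx. Reason.* 101, 2018.

[15] M. Valadier. Young measures. In *Methods of Nonconvex Analysis*, Lecture Notes in Math. 1446, 1990.

[16] L. Wasserman and J. B. Kadane. Symmetric upper probabilities. *Ann. Statist.* 20, 1992.

## Appendix A. Proofs

### A.1. Three Lemmas

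In the lower bounds of Theorems 2 and 4, we may assume that $0<\epsilon<\Delta$, and it suffices to prove them with a fixed multiple of $\epsilon$. We first dualise (3).

**Lemma 7.** There are a finite set $J\subset(0,1)$, a probability vector $(\kappa_x)_{x\in J}$ and numbers $\rho_x\geq0$ such that, with $\phi=\sum_x\rho_x1_{[0,x)}$,

$$\sum_x\kappa_x\big(g(x)-h(x)\big)+\sum_x\rho_xh(x)-\underline E(\phi)\geq\Delta-\epsilon\quad\text{for all }h\in\mathscr H.$$

**Proof.** Put $\delta=\Delta-\epsilon$. By (3) and continuity, there is some $P\in\mathscr P$ for which no $h\in\mathscr H$ satisfies $g-\delta\leq h\leq g_P$ on $(0,1)$. By compactness, these constraints are already infeasible on a finite set $J$. So the compact convex set

$$\big\{\big(g(x)-\delta-h(x),\ h(x)-g_P(x)\big)_{x\in J}:h\in\mathscr H\big\}$$

misses the non-positive orthant. Separation gives $\kappa,\rho\geq0$ with

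$$\sum_x\kappa_x(g(x)-\delta-h(x))+\sum_x\rho_x(h(x)-g_P(x))>0\quad\text{for all }h\in\mathscr H.$$

Taking $h=0$ shows that $\kappa\neq0$, so we can normalise. Finally, the minima defining $g_P(x)$ are attained on nested sets, so law invariance gives $\underline E(\phi)\leq\sum_x\rho_xg_P(x)$. ∎

To form a *random chain at resolution $k$*, give the $k$ cells independent uniform marks, and for $x\in J$ let $C_x$ be the union of the cells with mark below $x$. By law invariance,

$$\Big|\underline E\Big(\sum_x\rho_x1_{C_x}\Big)-\underline E(\phi)\Big|\leq\sum_x\rho_x\,\omega(|\lambda(C_x)-x|).\tag{4}$$

For a non-empty finite family $R$ of indices, with repetitions allowed, write

$$w_R=\min_{t\in R}W_t,\qquad\Gamma_R=\{X_t:t\in R\},\qquad h_R(x)=\mathbb E\big[w_Rx^{|\Gamma_R|}\big].$$

Then $h_R\in\mathscr H$. We also put

$$B_R(A)=\mathbb E\big[w_R1\{\Gamma_R\subseteq A\}\big]=\mathbb E\min_{t\in R}W_t1_A(X_t),$$

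and define $B_R^M$ by replacing $w_R$ with $w_R1\{|\Gamma_R|\leq M\}$. The next lemma is a weighted form of the leave-one-out argument from learning theory.

**Lemma 8.** Let $M\geq1$. Every family $S$ of $r\geq2$ indices has a member $a$ such that

$$B^M_{S\setminus a}(A)\leq P_a(A)+2(M+2)/r\quad\text{for all events }A.$$

**Proof.** For $a\in S$ and $R=S\setminus a$, set

$$e_a=(w_R-W_a)^++w_R1\{|\Gamma_R|\leq M,\ X_a\notin\Gamma_R\}.$$

Then $w_R1\{|\Gamma_R|\leq M,\ \Gamma_R\subseteq A\}\leq W_a1_A(X_a)+e_a$.

For a given seed, the first term of $e_a$ is non-zero for at most one $a$. The second is non-zero for at most $M+1$ members $a$, since it requires that $|\Gamma_S|\leq M+1$ and that the value $X_a$ occurs only once. Each term is at most $w_R\leq\sum_{t\in S}W_t/(r-1)$. Hence $\sum_a\mathbb Ee_a\leq2(M+2)$, and we choose $a$ with $\mathbb Ee_a$ least. ∎

**Lemma 9.** Let $0<\theta<1/r$ and $L\geq r\theta^{-N}$. Suppose the non-negative random variables $Y_1,\dots,Y_L$ satisfy $\mathbb E\min_{a\in S}Y_a\leq m$ for every $r$-element set $S$. Then $N$ independent copies $Y^{(i)}$ of this vector satisfy

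$$\mathbb E\min_a\sum_{i=1}^NY_a^{(i)}\leq\frac{Nm}{1-r\theta}.$$

**Proof.** Start with $S_0=\{1,\dots,L\}$. Let $S_i$ consist of the $\lceil\theta|S_{i-1}|\rceil$ members of $S_{i-1}$ with the smallest $Y_a^{(i)}$, breaking ties by index. Let $q_i$ be the largest value retained.

Less than a fraction $\theta$ of $S_{i-1}$ has a value below $q_i$. So at least a fraction $1-r\theta$ of its $r$-element subsets have minimum at least $q_i$. Since $|S_{i-1}|\geq r$ and $S_{i-1}$ is independent of $Y^{(i)}$, averaging over these subsets gives $(1-r\theta)\mathbb Eq_i\leq m$. Any $a\in S_N$ has $\sum_iY_a^{(i)}\leq\sum_iq_i$. ∎

### A.2. Proof of Theorem 2

Take $J,\kappa,\rho,\phi$ from Lemma 7, and put $|\rho|=\sum_x\rho_x$ and $\eta=\epsilon/(9+4|\rho|)$. Choose integers $M$, $r\geq2$ and $K$, in this order, such that

$$\max_{x\in J}x^M\leq\eta,\qquad 2(M+2)/r\leq\eta,\qquad r\,\omega(1/K)\leq\eta.$$

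Set $N=\lceil|J|n/\eta\rceil$ and $L=\lceil r(r/\eta)^N\rceil$. Fix any scheme for $\mathscr P^{[k]}$.

*Step 1: a large family of indices.* Draw independent random chains $C^0,\dots,C^L$ at resolution $k$. The test events will be $A_x=C^0_x$. For $a\geq1$, choose an index $t_a$, depending only on $C^a$, that minimises $\sum_x\rho_xP_t(C_x^a)$ to within $\eta$. We abbreviate $t_a$ to $a$.

We claim that if $n\leq ck$ for a suitable $c$, then some realisation of the chains has both of the following properties.

- **(a)** $\underline P(A_x)\geq g(x)-\eta$ for all $x\in J$, and $\sum_x\rho_xP_a(C_x^a)\leq\underline E(\phi)+2\eta$ for all $a\geq1$.
- **(b)** For every $R\subseteq\{1,\dots,L\}$ of size $r-1$, every $a\in\{0,\dots,L\}\setminus R$ and every $x\in J$, both $B_R(C_x^a)$ and $B_R^M(C_x^a)$ are within $3\eta$ of $h_R(x)$.

By (4) and Hoeffding's inequality, each condition in (a) fails with probability exponentially small in $k$.

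For (b), condition on the chains indexed by $R$. Call a cell *heavy for $s$* if its $P_s$-mass exceeds $K/k$. There are fewer than $k/K$ such cells, so their total $P_s$-mass is at most $\omega(1/K)$. Let $v$ be $w_R$ or $w_R1\{|\Gamma_R|\leq M\}$. Obtain $v'$ by setting $v$ to zero wherever $X_s$ is heavy for $s$, for some $s\in R$. Then $\mathbb E(v-v')\leq\eta$.

Changing the mark of cell $j$ in $C^a$ changes the seed expectation $\mathbb E[v'1\{\Gamma_R\subseteq C_x^a\}]$ by at most

$$\sum_{s\in R}\mathbb E[v'1\{X_s=j\}]\leq rK/k.$$

By the bounded differences inequality [10], this seed expectation is within $\eta$ of its mean $\mathbb E[v'x^{|\Gamma_R|}]$, except with probability $2\exp(-2\eta^2k/(rK)^2)$. Passing from $v'$ to $v$ changes the difference by at most $\eta$. Moreover, $\mathbb E[vx^{|\Gamma_R|}]$ is within $x^M\leq\eta$ of $h_R(x)$.

There are at most $e^{Cn}$ conditions in (a) and (b), and each fails with probability at most $Ce^{-c'k}$. Here $C$ and $c'$ depend only on $\mathscr P$ and $\epsilon$. A union bound proves the claim, and we fix such a realisation.

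*Step 2: every $r$-element subfamily is biased.* Let $S\subseteq\{1,\dots,L\}$ have size $r$. Take $a$ from Lemma 8 and put $R=S\setminus a$. By (b), $h_R(x)\leq P_a(C_x^a)+4\eta$ for all $x\in J$. By (a), therefore,

$$\sum_x\rho_xh_R(x)\leq\underline E(\phi)+(2+4|\rho|)\eta.$$

Now apply Lemma 7 to $h_R$, and use $B_S\leq B_R$ and (b) for the chain $C^0$. With $\bar g=\sum_x\kappa_xg(x)$, this gives

$$\sum_x\kappa_xB_S(A_x)\leq m:=\bar g-\Delta+\epsilon+(5+4|\rho|)\eta.$$

*Step 3: from one sample to $n$.* Let the level $\xi\sim\kappa$ be independent of the seed, and put $Y_a=W_a1_{A_\xi}(X_a)$. Lemma 9 applies with $\theta=\eta/r$ and the bound $\min\{m,1\}$. Hence

$$\mathbb E\min_a\sum_{i=1}^NY_a^{(i)}\leq N(m+2\eta).\tag{5}$$

Let $\mu_j(x)\in[0,1]$ be the mean of the $j$-sample estimator for $A_x$, restricted to the indices $1,\dots,L$. It is non-decreasing in $j$ by [5, Theorem 2], so $j\mu_j(x)\geq j\mu_n(x)-n$ for all $j$.

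Condition on the $N$ levels and minimise separately over the terms of each level. This shows that the left side of (5) is at least $N\sum_x\kappa_x\mu_n(x)-|J|n$. Thus $\sum_x\kappa_x\mu_n(x)\leq m+3\eta$, and (a) yields

$$\sum_x\kappa_xb_n(1_{A_x})\geq\bar g-m-4\eta=\Delta-2\epsilon.$$

*The upper bound.* Use importance sampling from the uniform distribution, and let $\hat q_j$ be the sample frequencies. Truncate each mass $P(\{j\})$ at $K/k$. For $0\leq f\leq1$ this gives

$$\sum_jkP(\{j\})f(j)\hat q_j\geq P(f)-\omega(1/K)-K\sum_j|\hat q_j-1/k|.$$

The last sum does not depend on $P$ and has mean at most $\sqrt{k/n}$. ∎

### A.3. Proof of Theorem 3

The lower bound follows from (2) and Theorem 2, by letting $k\to\infty$.

For the upper bound we use Artstein's theorem [3]: if a random closed set $\Gamma\subseteq[0,1]$ satisfies $\mathbb P(\Gamma\subseteq A)\leq P(A)$ for all Borel $A$, then it can be coupled with some $X\sim P$ so that $X\in\Gamma$ almost surely.

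For each $P\in\mathscr P$, choose $h_P\in\mathscr H$ with $g-\Delta\leq h_P\leq g_P$. Let $F_P(m)$ be the sum of its first $m$ coefficients, for $0\leq m\leq\infty$. The seed consists of independent uniform variables $V,V',Y_1,Y_2,\dots$. Put $N_P=\inf\{m\geq1:V<F_P(m)\}$. Let $\Gamma_P=\{Y_1,\dots,Y_{N_P}\}$ if $N_P<\infty$, and $\Gamma_P=[0,1]$ otherwise.

Since $h_P\leq g_P$, Artstein's theorem applies. Using $V'$ for the conditional draw, we get a measurable $X_P\sim P$ that lies in $\Gamma_P$ almost surely. Setting $X_P=Y_1$ on the exceptional null set makes this hold everywhere. This defines an unweighted scheme.

Given $A$, let $G=\sup\{m\geq0:Y_1,\dots,Y_m\in A\}$. The event $\{V<F_P(G)\}$ implies $X_P\in A$, and it has probability $h_P(\lambda(A))\geq\underline P(A)-\Delta$. For any integer $q\geq1$, it contains the disjoint events

$$\{(j-1)/q\leq V<j/q,\ F_P(G)\geq j/q\},\qquad j=1,\dots,q,$$

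which exhaust it up to probability $1/q$.

The $j$-th event is an upper level set of the variable $G\,1\{(j-1)/q\leq V<j/q\}$, which does not depend on $P$. Let $K_{n,j}$ be the Kolmogorov–Smirnov statistic of that variable. Then

$$\hat{\underline E}_n(1_A)\geq\underline P(A)-\Delta-\frac1q-\sum_{j=1}^qK_{n,j}.\tag{6}$$

We have $\mathbb P(K_{n,j}>y)\leq2e^{-2ny^2}$ by [9], so $\mathbb EK_{n,j}\leq2/\sqrt n$. Taking $q=\lceil n^{1/4}\rceil$ gives the stated bound.

In a distortion model, we can use the same $h\leq g$ for all $P$, so that $N_P=N$ does not depend on $P$. For $0\leq f\leq1$, every $f(X_P)$ is then at least $1\{N<\infty\}\min_{j\leq N}f(Y_j)$. This variable has mean

$$\int_0^1h(\lambda(f>s))\,ds\geq\underline E(f)-\Delta.\qquad∎$$

### A.4. Proof of Theorem 4

Add an independent uniform variable to the seed, and let $X_t$ equal it wherever $W_t=0$. This leaves the estimator unchanged. As $P_t\ll\lambda$, every $X_t$ now has an atomless law. Take $J,\kappa,\rho,\phi$ from Lemma 7.

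*Step 1: a sequence of indices.* For finite $R$, integrable $v$ and a random chain at resolution $k\to\infty$,

$$\mathbb E[v1\{\Gamma_R\subseteq C_x\}]\to\mathbb E[vx^{|\Gamma_R|}]\tag{7}$$

in probability with respect to the marks. Indeed, the mean converges because distinct points eventually occupy distinct cells. The variance tends to zero because independent copies of $\Gamma_R$ are almost surely disjoint.

Fix a dense sequence $(v_j)$ in the $L^1$ space of the seed. We choose deterministic chains $C^a$ and indices $t_a$, again abbreviated to $a$, recursively. First choose $C^a$ such that $|\lambda(C_x^a)-x|\leq1/a$, and such that the error in (7) is at most $1/a$ for $v_1,\dots,v_a$ and all non-empty $R\subseteq\{1,\dots,a-1\}$. Then let $t_a$ minimise $\sum_x\rho_xP_t(C_x^a)$ to within $1/a$.

It follows that (7) holds along $(C^a)$ for every finite $R\subset\mathbb N$ and every integrable $v$. Also, by (4),

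$$\sum_x\rho_xP_a(C_x^a)\to\underline E(\phi).\tag{8}$$

*Step 2: a limiting random set.* Define the label $\ell_a=\min\{b:X_b=X_a\}$. The variables $\zeta_a=(\ell_a,W_a)$ take values in the compact metric space $(\mathbb N\cup\{\infty\})\times[0,\infty]$. By the compactness theorem for Young measures [15], there are a subsequence and a probability kernel $\mu_u$ such that

$$\mathbb E\psi(U,\zeta_a(U))\to\mathbb E\int\psi(U,z)\,\mu_U(dz)\tag{9}$$

whenever $\psi$ is measurable in $u$, continuous in $z$, and bounded by an integrable map of $u$. From now on, $a$ runs through this subsequence.

Let $\Sigma(u)$ be the support of $\mu_u$, and let $\Lambda(u)$ be its set of labels. If $\infty\notin\Lambda$, then $\Lambda$ is finite. In that case, let $w$ be the least weight in $\Sigma$, and let $\Gamma=\Gamma_\Lambda$. Otherwise put $w=0$ and $\Gamma=\{X_1\}$. Applying (9) to truncated weights gives $\mathbb Ew\leq1$, so

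$$h(x):=\mathbb E[wx^{|\Gamma|}]\in\mathscr H.$$

Write $B(A)=\mathbb E[w1\{\Gamma\subseteq A\}]$. Summing (7) over finite $R$, with $v=w1\{\Lambda=R\}$, gives $B(C_x^a)\to h(x)$. Moreover,

$$w1\{\Gamma\subseteq A\}\leq W_a1_A(X_a)+(w-W_a)^++w1\{\ell_a\notin\Lambda\}.$$

The last two terms form an integrand as in (9) that vanishes on $\Sigma$, so their mean tends to zero. By (8), $\sum_x\rho_xh(x)\leq\underline E(\phi)$. Lemma 7 now gives some $x\in J$ with $g(x)-h(x)\geq\Delta-\epsilon$. For $A_0=C_x^a$ with $a$ large, we obtain

$$\underline P(A_0)-\mathbb Ey\geq\Delta-2\epsilon,\qquad\text{where }y=w1\{\Gamma\subseteq A_0\}.\tag{10}$$

*Step 3: prescribing the sample.* Fix $n$. For continuous $\psi_i\geq0$, the products $\prod_i\psi_i(\zeta_a(U_i))$ converge weak-star to $\prod_i\mu_{U_i}(\psi_i)$. This follows from (9) by testing against product functions. The limit thus vanishes almost everywhere on the event where the products are eventually zero.

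Let the $\psi_i$ range over a countable family whose positivity sets form a base of the topology. We conclude that, almost surely, every point of $\prod_i\Sigma(U_i)$ is a cluster point of $(\zeta_a(U_1),\dots,\zeta_a(U_n))$.

For such a sample, select a point of each $\Sigma(U_i)$ by the first rule that applies:

1. take a point with label $\infty$;
2. take a point with a label $b$ for which $X_b(U_i)\notin A_0$;
3. take a point with weight $w(U_i)$, which then equals $y(U_i)$.

Pass to a subsequence converging to the selected points. For any subset of $A_0$, the summands of (1) under rule 2 eventually vanish, and those under rule 3 are at most $y(U_i)+o(1)$. Under rule 1, $X_a(U_i)$ takes each value only finitely often. We can therefore thin the subsequence so that the sets $F_a=\{X_a(U_i):i\text{ falls under rule 1}\}$ are pairwise disjoint.

*Step 4: removing a small set.* Let $\tilde E_n$ be the estimator restricted to the indices $t_a$. For a Borel set $Z$, put

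$$Q_n(Z)=\Big(\tilde E_n(1_{A_0\setminus Z})-\frac1n\sum_iy(U_i)\Big)^+.$$

Let $Z$ contain each of $k$ equal cells independently with a fixed probability $p>0$. For large $k$, any $j$ given sets $F_a$ occupy disjoint sets of cells. One of them then lies in $Z$ with probability at least $1-(1-p^n)^j$. By Step 3, for almost every sample, $Q_n(Z)\to0$ in probability as $k\to\infty$.

Since $Q_n(Z)\leq n^{-1}\sum_iW_1(U_i)$, its mean over the sample and $Z$ also tends to zero. At the same time, $\lambda(Z)\to p$ in probability. So for any $\delta>0$ and $n,j\geq1$, there is a deterministic set $Z_{n,j}$ with

$$\lambda(Z_{n,j})\leq\delta2^{-n-j},\qquad\mathbb EQ_n(Z_{n,j})\leq1/j.$$

Choose $\delta$ with $\omega(2\delta)\leq\epsilon$, and a compact set $A\subseteq A_0\setminus\bigcup_{n,j}Z_{n,j}$ with $\lambda(A_0\setminus A)\leq2\delta$. The estimator is monotone in the event, so almost surely

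$$\hat{\underline E}_n(1_A)\leq\tilde E_n(1_A)\leq\frac1n\sum_{i=1}^ny(U_i)\quad\text{for all }n.$$

By (10), $\mathbb Ey\leq\underline P(A)-\Delta+3\epsilon$. Taking means and applying the strong law of large numbers proves the first assertion.

Hence consistency for all events forces $\Delta=0$. Conversely, let $\Delta=0$ and use the scheme of Appendix A.3. By (6) and the Glivenko–Cantelli theorem, the lower limit of the estimates is at least $\underline P(A)$ almost surely. The strong law along a minimising sequence of indices gives the matching upper limit. ∎

### A.5. Proof of Theorem 6

Importance sampling from the uniform distribution on $k=|\mathscr X|$ points gives $\beta_n^+\leq k\sqrt{k/n}$, by the calculation in Appendix A.2 without truncation. This proves the upper bounds in cases 2 and 3.

For the lower bounds we use a moment estimate of the type studied by Klass [7]. Let $H(y)=\min\{y^2,|y|\}$.

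**Lemma 10.** For indices $s,t$, let $D=W_sf(X_s)-W_tf(X_t)$, and let

$$e=2b_n(f)+P_s(f)+P_t(f)-2\underline E(f).$$

Then $\mathbb E|D|\leq4\sqrt n\,e$ and $\mathbb EH(D)\leq4e+16ne^2$.

**Proof.** Let $D_i=D(U_i)$. Restrict (1) to $s$ and $t$, and use $2\min\{a,b\}=a+b-|a-b|$. This gives $\mathbb E|\sum_iD_i|\leq ne$.

Put $z=\mathbb E(\sum_iD_i^2)^{1/2}$. Centring, symmetrisation and Khintchine's inequality give

$$z\leq2\sqrt2\,\mathbb E\Big|\sum_iD_i\Big|+\sqrt n\,|\mathbb ED|\leq4ne.$$

The first claim follows from $z\geq\sqrt n\,\mathbb E|D|$. For the second, exchangeability and Jensen's inequality give

$$z\geq n\,\mathbb E\frac{D_1^2}{|D_1|+(\sum_{i\geq2}D_i^2)^{1/2}}\geq n\,\mathbb E\frac{D^2}{|D|+z}\geq\frac{n\,\mathbb EH(D)}{1+z},$$

with the convention $0/0=0$. ∎

We also use Shapley's theorem [12]. For a normalised 2-monotone capacity and a maximal chain $\pi$ of events, let $Q_\pi$ be the probability that agrees with the capacity on $\pi$. The $Q_\pi$ are the extreme points of the set of dominating probabilities, and the Choquet integral is $\min_\pi Q_\pi(f)$.

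*Case 1.* Use $\chi$ as the seed and the maximal chains as indices. Let $X_\pi$ be the point whose addition makes $\chi$ jump from $0$ to $1$ along $\pi$. Then $X_\pi\sim Q_\pi$, so this is an unweighted scheme.

The sample mean $\hat\chi$ satisfies every 2-monotonicity equality of $\underline P$. By Hoeffding's inequality, it also satisfies the finitely many strict inequalities, except with probability $Ce^{-cn}$. When it does, the estimator is the Choquet integral with respect to $\hat\chi$. That integral has mean $\underline E(f)$, and both it and the estimator always lie in $[0,1]$. Thus $b_n(f)\leq Ce^{-cn}$.

*Case 2.* Suppose that there are schemes with $\sqrt n\sup_Ab_n(1_A)\to0$ along a sequence of sample sizes. We show that $\underline P$ splits.

Each extreme point $Q_\pi$ lies in the closure of $\{P_t\}$. Choose an index, also denoted by $\pi$, whose distribution is within $1/n$ of it in $\ell^1$. By Lemma 10,

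$$\mathbb E|W_\pi1_A(X_\pi)-W_{\pi'}1_A(X_{\pi'})|\to0\quad\text{if }Q_\pi(A)=Q_{\pi'}(A)=\underline P(A).$$

In particular, $\mathbb E|W_\pi-W_{\pi'}|\to0$ for all $\pi,\pi'$. Fix a chain $\pi_0$, reweight the seed by $W_{\pi_0}$, and take a subsequential limit of the law of $(X_\pi)_\pi$. In the limit, $X_\pi\sim Q_\pi$, and $1_A(X_\pi)$ is almost surely the same for all $\pi$ with $Q_\pi(A)=\underline P(A)$. Call this common value $\chi(A)$.

Then $\mathbb E\chi=\underline P$, and $\chi$ is monotone because nested sets lie on a common chain. Suppose $\underline P$ satisfies the equation in Definition 5 for $A$ and $B$. Take $\pi$ through $A\cap B$ and $A\cup B$. Since $Q_\pi\geq\underline P$, it agrees with $\underline P$ on all four sets. So $\chi$ satisfies the equation too, and $\underline P$ splits.

*Case 3.* There are comonotone $f_0,f_1$ such that the concave map $\Phi(\tau)=\underline E(f_\tau)$, with $f_\tau=(1-\tau)f_0+\tau f_1$, is not affine on $[0,1]$. After a perturbation and a rescaling, both take values in $[0,1]$ and increase by at least some $\sigma>0$ at each step of a common ordering of $\mathscr X$. Put $\gamma=\Phi'(0+)-\Phi'(1-)>0$.

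Fix a scheme and a positive integer $m$. For each $\tau$, choose $Q_\tau$ in the closure of $\{P_t\}$ with $Q_\tau(f_\tau)=\Phi(\tau)$. The supergradient $d(\tau)=Q_\tau(f_1-f_0)$ is non-increasing, with $\gamma\leq d(0)-d(1)\leq2$. For $\tau<\tau'$,

$$Q_{\tau'}(f_\tau)-\Phi(\tau)\leq(\tau'-\tau)\big(d(\tau)-d(\tau')\big).\tag{11}$$

Divide $[0,1]$ into $m$ equal intervals. If $d$ drops by $\delta$ on one of them, subdivide it into $\max\{1,\lceil m\delta\rceil\}$ equal parts. This gives points $0=\tau_0<\dots<\tau_l=1$ with $l\leq3m$, such that the right side of (11) is at most $m^{-2}$ for consecutive points. Approximating the $Q_{\tau_j}$, we find indices, abbreviated to $0,\dots,l$, with

$$P_j(f_{\tau_j})+P_{j+1}(f_{\tau_j})-2\Phi(\tau_j)\leq2m^{-2},\qquad\|P_0-P_l\|_1\geq\gamma/2.$$

Suppose that $b_n(f)\leq m^{-2}$ for all $0\leq f\leq1$. Let $\Theta$ be the largest absolute value among the at most $6m$ variables

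$$W_j-W_0\quad(1\leq j\leq l),\qquad W_jf_{\tau_j}(X_j)-W_{j+1}f_{\tau_j}(X_{j+1})\quad(0\leq j<l).$$

Lemma 10 applies to each of them with $e\leq4m^{-2}$, using $f=1$ for the first kind. Therefore

$$\mathbb EH(\Theta)\leq96/m+1536\,n/m^3.\tag{12}$$

If $X_0\neq X_l$, then $X_j\neq X_{j+1}$ for some $j$. In that case $\sigma W_j\leq3\Theta$, and so $W_0+W_l\leq9\Theta/\sigma$. If $X_0=X_l$, we use $|W_0-W_l|\leq\Theta$ instead. Together these give

$$\gamma/2\leq\|P_0-P_l\|_1\leq(9/\sigma)\,\mathbb E\Theta.$$

With $\alpha=\sigma\gamma/36$, the inequality $\Theta\leq\alpha+H(\Theta)/\alpha$ now gives $\mathbb EH(\Theta)\geq\alpha^2$. This contradicts (12) when $m=\lceil C_0n^{1/3}\rceil$ and $C_0$ is large enough in terms of $\alpha$. Hence $\beta_n^+\geq m^{-2}\geq cn^{-2/3}$. ∎

### A.6. The Ball in Section 4.3

We use the peeling argument familiar from cube root asymptotics [6]. Constants may depend on $k$ and $\varrho$.

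Let $0\leq f\leq1$, and let $\nu\leq\sqrt k$ be the Euclidean distance from $f$ to the constants. There is no bias if $\nu=0$. Otherwise, let $P^*$ be the minimiser of $P(f)$. Write $s_j$ and $s_j^*$ for the cumulative masses of $P$ and $P^*$. Since $\mathscr P$ is a ball,

$$P(f)-P^*(f)\geq\frac{\nu}{2\varrho}\|P-P^*\|_2^2\geq2c\nu\sum_{j<k}(s_j-s_j^*)^2.$$

Let $G_n$ be the empirical distribution function of the uniform seeds minus the identity. Under inverse transform sampling, the sample mean for $P$ is $P(f)+\sum_{j<k}(f(j)-f(j+1))G_n(s_j)$. Since $|f(j)-f(j+1)|\leq2\nu$,

$$b_n(f)\leq2\nu\sum_{j<k}\mathbb E\sup_s\big(|G_n(s)-G_n(s_j^*)|-c(s-s_j^*)^2\big).$$

Fix $j$. Put $y_l=2^ln^{-1/3}$ and $M_l=\sup_{|s-s_j^*|\leq y_l}|G_n(s)-G_n(s_j^*)|$. Symmetrisation and Doob's maximal inequality give $\mathbb EM_l^2\leq Cy_l/n$. Using $(M-a)^+\leq M^2/a$, we bound the $j$-th expectation by

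$$\mathbb EM_0+\sum_{l\geq1}\mathbb E(M_l-cy_{l-1}^2)^+\leq Cn^{-2/3}+C\sum_{l\geq1}\frac1{ny_l}=O(n^{-2/3}).\qquad∎$$
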